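\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\epsilon}

\title{Beating Random Guessing When Testing Tail Weight Via Hazard Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aliakbarpour, Biswas, Ravichandran and Rubinfeld introduced the problem of distinguishing a distribution with non-decreasing hazard rate from one whose hazard rate falls at rate $\alpha$ on an interval of mass $\rho$. We show that the problem stays hard even when the tester only has to be slightly better than a coin toss. For monotone densities bounded by $\beta\ge\sqrt\alpha$, success probability $1/2+\delta$ requires $\Omega\big(\beta^4/(\alpha^2\rho^5\log^5(1/\delta))\big)$ samples, and we attain this up to a power of $\log\log(1/\delta)$. The formula holds until $\log(1/\delta)$ reaches the order of $D=\min\{(\beta^2/(\alpha\rho^2))^{1/4},1/\rho\}$, and fails soon afterwards. The same $D$ is, up to logarithmic factors, the number of samples needed for any advantage at all: with fewer than a constant times $D$ samples, a random light-tailed and a random heavy-tailed distribution can produce data with exactly the same law. Consequently, even very many separate data sources cannot make up for having too few samples from each.
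\end{abstract}

\section{Introduction}

A distribution tester receives samples and decides which of two classes their distribution belongs to. One usually asks for a correct answer with a fixed probability such as $0.9$. For the best-known problems, a small edge over guessing is far cheaper. In uniformity testing, for instance, checking whether \emph{two} samples collide gives an edge that is inverse polynomial in the parameters. Small edges matter when data come from many different sources with few samples each, since a vote adds them up.

We ask how much can be saved in this way when testing tail weight. Aliakbarpour, Biswas, Ravichandran and Rubinfeld~\cite{ABRR} call a distribution \emph{light-tailed} if its hazard rate is non-decreasing, and \emph{$(\alpha,\rho)$-heavy-tailed} if its hazard rate falls at rate $\alpha$ on an interval of mass $\rho$. For success probability $0.9$ they state a sample bound of order $\alpha^{-3}\rho^{-6}$, up to a logarithm and factors depending on smoothness.\footnote{We do not use this bound. The lemma on order statistics behind it gives deviations of order $1/n$, because a variance proxy is squared in its proof. Sample quantiles fluctuate at order $n^{-1/2}$.} They also show that success probability $1/2+o(1)$ is the best possible if the mass $\rho$ may be scattered over arbitrarily many intervals. That hardness result does not apply to a single interval, which is the case their algorithm treats.

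\paragraph{Our Setting}
We keep the single interval, and as in~\cite{ABRR} we consider monotone densities bounded by $\beta$. A tester has \emph{advantage} $\delta$ if it is correct with probability at least $1/2+\delta$ on every distribution in either class. Our lower bounds hold under the smoothness assumptions of~\cite{ABRR}, with constants of the same order as those of the exponential distribution. Our algorithms do not need those assumptions.

\paragraph{Our Contributions}
Put
\begin{equation}\label{eq:params}
\eps=\frac{\alpha\rho^2}{\beta^2},\qquad N=\frac{1}{\rho\eps^2}=\frac{\beta^4}{\alpha^2\rho^5},\qquad D=\min\{\eps^{-1/4},\,1/\rho\}.
\end{equation}

\begin{theorem}[informal statement]
As long as $\log(1/\delta)\lesssim D$, advantage $\delta$ takes about $N/\log^5(1/\delta)$ samples. The least number of samples that gives any positive advantage is about $D$.
\end{theorem}

The table shows the case $\alpha=\beta=1$, $\rho\to0$. A tilde hides powers of $\log(1/\rho)$.
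\begin{center}
\begin{tabular}{ll}
\toprule
Advantage & Number of samples\\
\midrule
$0.4$ & $\Theta(\rho^{-5})$\\
$\rho^{100}$ & $\tilde\Theta(\rho^{-5})$\\
$\exp(-\rho^{-a})$, \ $0<a<1/2$ & $\tilde\Theta(\rho^{-5(1-a)})$\\
$\exp(-\rho^{-a})$, \ $a>1/2$ & $\tilde O(\rho^{-3/2})$\\
any positive number & $\tilde\Theta(\rho^{-1/2})$\\
\bottomrule
\end{tabular}
\end{center}
The exponent thus falls linearly from $5$ to $5/2$ and then jumps. The first row is what a standard scan and a two-point argument give. The contribution of this paper is the remaining rows.

\paragraph{Our Approach}
Split the distribution into buckets of mass about $\rho$, numbered from the right. With $n$ samples, bucket $j$ acts as a coin that is tossed about $n\rho$ times. Its bias lies in $[0,1/j]$ if the distribution is light-tailed, and is below about $-j\eps$ if the bucket lies in the heavy interval. The tester must therefore detect one negative bias among many biases that may be positive.

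For the lower bound we use $t$ buckets at positions $j\approx t$ and give them random biases. Matching $t$ moments hides a negative bias up to error $e^{-\Omega(t)}$, provided that it is smaller than the noise by a factor $t^{3/2}$. This condition reads $t\eps\lesssim t^{-3/2}(n\rho)^{-1/2}$, that is, $n\lesssim N/t^5$. The construction uses positive biases $t^2$ times larger than the negative one. These fit into $[0,1/t]$ only when $t\lesssim\eps^{-1/4}$, which explains $D$.

For the upper bounds we construct a polynomial whose sign gives the answer, and estimate it without bias. The last few buckets are handled by rational approximation, whose cost is additive over buckets. The others are handled together by Chebyshev polynomials. With only about $D$ samples we cannot afford to find the buckets, so the polynomial must locate the tail by itself.

\paragraph{Summary of our contributions:}
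\begin{itemize}
\item We determine the sample complexity at advantage $\delta$ up to a power of $\log\log(1/\delta)$, in a range of $\delta$ that is nearly maximal (Theorems~\ref{thm:main} and~\ref{thm:jump}).
\item We determine, up to logarithms, the sample size at which a positive advantage first appears (Theorem~\ref{thm:zero}).
\item We derive the number of samples needed per source when there are many different sources (Corollary~\ref{cor:sources}).
\end{itemize}

\paragraph{Related Work}
Tests for a monotone hazard rate that are sensitive to local violations are given by Hall and Van Keilegom~\cite{HV} and by D\"umbgen and Walther~\cite{DW}. The latter also prove sharp detection bounds for a local increase of a density. Those bounds, like the hardness result of~\cite{ABRR}, conclude that the advantage is $o(1)$. Lehmann~\cite{Leh} observed that a null hypothesis made of several inequalities may admit no nontrivial unbiased test. Lando, Arab and Oliveira~\cite{LAO} report tests of a related ageing property whose power falls below their level on non-monotone alternatives. We know of no earlier result giving the sample size at which this phenomenon ends for a shape constraint.

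In testing from heterogeneous sources~\cite{AS}, Garg, Pabbaraju, Shiragur and Valiant~\cite{GPSV} show that two or three samples per source suffice for sublinear uniformity, identity and closeness testing of the average distribution. For our problem, polynomially many samples per source are necessary.

The general tools we use are known. Moment matching goes back to~\cite{LNS}. It was applied to shape constraints by Juditsky and Nemirovski~\cite{JN}, and with Chebyshev polynomials to one-sided Gaussian problems in~\cite{CDRV}. Our exact indistinguishability argument uses the substitution from Minsky and Papert's ``one-in-a-box'' theorem~\cite{MP}. Combining Newman's rational approximants~\cite{New} by clearing denominators is due to Beigel, Reingold and Spielman~\cite{BRS}; see also~\cite{She}. Klivans and Servedio~\cite{KS} use both rational and Chebyshev approximants for intersections of halfspaces with a margin.

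\section{Preliminaries}

\paragraph{Notation}
A distribution has density $f$, CDF $F$ and survival function $\Fb=1-F$. Its hazard rate is $h=f/\Fb$, defined where $\Fb>0$. Logarithms are natural unless a base is shown, and all constants, including those in $O(\cdot)$, are absolute. The \emph{weight} $\|A\|$ of a polynomial is the sum of the absolute values of its coefficients. We write $T_d$ for the Chebyshev polynomial of degree $d$.

Throughout, $0<\alpha\le\beta^2$ and $0<\rho\le1/4$. We use~\eqref{eq:params} and put $\Lambda=\log(1/\eps)$. Note that $\eps\le\rho^2$.

\paragraph{Defining the two classes}
All distributions live on $[0,\infty)$ and have a continuous non-increasing density $f\le\beta$.

\begin{definition}[\cite{ABRR}]
A distribution is \emph{light-tailed} if $h$ is non-decreasing. It is \emph{$(\alpha,\rho)$-heavy-tailed} if $h'<-\alpha$ on an interval of probability at least $\rho$, which we call its \emph{heavy interval}.
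\end{definition}

In~\cite{ABRR} the distributions must also be \emph{well-behaved}: $f$ is differentiable, and $(F^{-1})'$ and $(F^{-1})''$ are Lipschitz on $[0,1-\zeta]$ with constants $B_1$ and $B_2$. Their algorithm needs $\zeta\le\rho/8$. The exponential distribution of rate $\beta$ has $B_1=1/(\beta\zeta^2)$ and $B_2=2/(\beta\zeta^3)$.

\paragraph{Problem Statement}
Let $n(\delta)$ be the least number of i.i.d.\ samples with which a randomized tester has advantage $\delta$, and let $n_0=\min_{\delta>0}n(\delta)$. Centering at $1/2$ loses nothing. If a test $\phi$ has size at most $s$ and power at least $s+g$, then answering ``heavy'' with probability $(1+\phi-s-g/2)/2$ has advantage $g/4$. So our lower bounds apply at every significance level.

Multiplying the samples by $\beta$ replaces $(\alpha,\beta)$ by $(\alpha/\beta^2,1)$. In Section~\ref{sec:proxy} and in all proofs we therefore take $\beta=1$, so that $\eps=\alpha\rho^2$.

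\section{A Polynomial Proxy for the Tail}\label{sec:proxy}

This section describes the ingredients of our testers. The proofs are in Appendix~\ref{app:stat}.

\subsection{The Proxy Quantity}

For $w>0$ let
\[
\Delta(x,w)=\Fb(x)^2-\Fb(x-w)\Fb(x+w)\in[-1,1].
\]
Unlike the ratio of bucket lengths used in~\cite{ABRR}, this is a polynomial in probabilities.

\begin{fact}\label{fact:delta}
\begin{enumerate}
\item[(a)] For a light-tailed distribution, $\Delta(x,w)\ge0$ for all $x$.
\item[(b)] If $x\ge w$, and $p,p'$ are the masses of $[x-w,x]$ and $[x,x+w]$, then $\Delta(x,w)\le pp'\le w^2$.
\item[(c)] If $[x-w,x+w]$ lies in a heavy interval, then $\Delta(x,w)\le-\alpha w^2\Fb(x)^2$.
\end{enumerate}
\end{fact}

\subsection{From Buckets to Coins}

Let $k=\lceil5/\rho\rceil-1$ and $\xi=\eps/2304$. In the \emph{coin problem} we may toss $k$ independent $\pm1$ coins with unknown means $\vartheta_1,\dots,\vartheta_k$. The input is \emph{light} if $0\le\vartheta_j\le1/j$ for all $j$. It is \emph{heavy} if $\vartheta_j\le-j\xi$ for some $j$, called a \emph{witness}. Equal-weight buckets, as in~\cite{ABRR}, reduce tail testing to this problem.

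\begin{lemma}\label{lem:coins}
If $m$ tosses of each coin give advantage $9\delta/8$ in the coin problem, then
\[
n(\delta)=O\Big(\frac{m+\log(1/(\rho\delta))}{\rho}\Big).
\]
\end{lemma}

\subsection{Test Statistic in Terms of Polynomials}

We use two classical ways of detecting a negative number.

\begin{lemma}\label{lem:approx}
Fix a margin $z\in(0,1/2]$ and an error $\eta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] There are polynomials $P,Q$ with $P\ge0$ and $Q\ge1$ on $\mathbb R$ such that $\Phi=P/Q$ is at most $\eta$ on $[0,\infty)$ and at least $1/2$ on $[-1,-z]$. They have degree $O(\log\frac1\eta\log\frac1z)$ and weight $\exp(O(\log\frac1\eta\log^2\frac1z))$.
\item[(b)] There is a polynomial $U\ge0$ that is at most $\eta$ on $[0,1]$ and at least $1/2$ on $(-\infty,-z]$. It has degree $O(z^{-1/2}\log\frac1\eta)$ and weight at most $7^{\deg U}$.
\end{enumerate}
\end{lemma}

A sum of such functions becomes a tester once its denominators are cleared.

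\begin{lemma}\label{lem:clear}
Let $y=(y_1,y_2,\dots)$ be finitely many unknown means of $[-1,1]$-valued random variables, of which we can draw independent copies. Let $Z=\sum_iP_i/Q_i$ for fixed polynomials $P_i,Q_i$. Suppose that $Q_i(y)\ge1$ on all inputs, $Z(y)\le1/8$ on light inputs, and $Z(y)\ge1/4$ on heavy inputs. Put $A=(3-16Z)\prod_iQ_i$. Then some tester has advantage $1/(2\|A\|)$ and draws at most $\deg A$ copies in all, of which at most $\deg_{y_j}A$ are of the $j$th variable. Moreover,
\[
\deg A\le\max_i\deg P_i+\sum_i\deg Q_i,\qquad \|A\|\le\Big(3+16\sum_i\|P_i\|\Big)\prod_i\|Q_i\|.
\]
\end{lemma}

\section{Main Result}

There are constants $c,C>0$ for which the following statements hold.

\begin{theorem}\label{thm:main}
Let $0<\delta\le0.4$ and $L=\log(1/\delta)$. If $L\le cD$, then
\[
c\,\frac{N}{L^5}\ \le\ n(\delta)\ \le\ C\,\frac{N}{L^5}\log^{10}(2+L).
\]
The upper bound holds for all $L\le D$.
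\end{theorem}

\begin{theorem}\label{thm:jump}
If $\log(1/\delta)\ge CD\Lambda^3$, then $n(\delta)=O(D\Lambda^3/\rho)$.
\end{theorem}

At $L=CD\Lambda^3$, this bound is smaller than $N/L^5$ by a factor $\Omega(\eps^{-1/2}/\Lambda^{18})$. So the range of Theorem~\ref{thm:main} is maximal up to a factor $O(\Lambda^3)$.

\begin{theorem}\label{thm:zero}
$\lfloor cD\rfloor\le n_0\le CD\Lambda^5$.
\end{theorem}

\begin{corollary}\label{cor:sources}
Suppose we draw $n$ samples from each of $\nu$ sources, which may have different distributions. We must decide with probability $0.9$ whether all the sources are light-tailed or all are $(\alpha,\rho)$-heavy-tailed. For $2\le\nu\le e^{cD}$, the least sufficient $n$ is
\[
\Omega\big(N/\log^5\nu\big)\quad\text{and}\quad O\big(N\log^{10}(2+\log\nu)/\log^5\nu\big).
\]
No number of sources suffices if $n<\lfloor cD\rfloor$, and some number suffices if $n\ge CD\Lambda^5$.
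\end{corollary}

We do not determine the exact logarithmic factors, nor how $n(\delta)$ descends to $n_0$ within the range of Theorem~\ref{thm:jump}.

\paragraph{Algorithm}
Algorithm~\ref{alg} solves the coin problem with advantage $e^{-O(K)}$, where $K$ is an integer parameter. Indices greater than $k$ are omitted throughout.

\begin{algorithm}[ht]
\caption{Small-Advantage Test}\label{alg}
\begin{algorithmic}[1]
\State Let $\lambda=\log K$ and $t=\lceil K/\lambda^3\rceil$. Let $b$ be the least odd integer that is at least $\lambda^{10}/(\xi^2K^6)$.
\State Toss each coin $j>K^4$ a total of $Kb$ times. If the average of some such coin is at most $-j\xi/2$, answer ``heavy''.
\State For $j\le K^4$, regard the majority of $b$ tosses of coin $j$ as one draw of a variable with mean $y_j$.
\State Take $\Phi$ with margin $1/(3K^3)$ and $U$ with margin $\lambda^2/(3K^2)$, both with error $1/(8K^4)$.
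\State Run the tester of Lemma~\ref{lem:clear} on $Z=\sum_{j\le t}\Phi(y_j)+\sum_{t<j\le K^4}U(y_j)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Proof Overview}
The proof, in Appendix~\ref{app:main}, has four parts. Part~1 analyzes Algorithm~\ref{alg}. Part~2 proves Theorem~\ref{thm:jump}, using the bound $\vartheta_j\le1/j$ in place of majority votes. Part~3 dispenses with the buckets and proves the upper bound on $n_0$. Its main point is a dichotomy: past a heavy interval deep in the tail, either $\Fb$ visibly fails to be log-concave on a coarse grid, or it decays so fast that exponential weights single out the interval's location. Part~4 deduces the lower bounds and the corollary from the next section.

\section{Hardness Result}

\paragraph{High level idea:}
The lower bound in~\cite{ABRR} uses a single light-tailed distribution. That cannot work here. The squared distance on a grid from a fixed survival function is a polynomial of degree two, so two samples would give an advantage. We therefore randomize both sides.

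We construct densities that depend affinely on $\theta\in[-1,1]^t$. They are light-tailed on the whole nonnegative orthant, and heavy-tailed as soon as one coordinate is slightly negative. The likelihood of $n$ samples is then a polynomial in $\theta$. Its degree gives part (a) below, and its growth in the complex plane gives part (b).

A \emph{pair of priors} means a finitely supported prior on light-tailed distributions together with one on $(\alpha,\rho)$-heavy-tailed distributions. Each prior induces a law on $n$ samples: draw one distribution from the prior, then draw all the samples from it.

\begin{theorem}\label{thm:hard}
There are constants $c_1,c_2>0$ such that the following hold for every integer $1\le t\le c_1D$.
\begin{enumerate}
\item[(a)] If $n<t$, some pair of priors induces identical laws on $n$ samples.
\item[(b)] If $n\le c_2N/t^5$, some pair of priors induces laws within total variation distance $2(2/3)^t$.
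\end{enumerate}
All distributions used are infinitely differentiable on $[0,\infty)$. For every $\zeta\le\rho$ they are well-behaved with $B_1=O(1/(\beta\zeta^2))$ and $B_2=O(1/(\beta\zeta^3))$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\appendix

\section{Test Statistic Analysis}\label{app:stat}

\subsection{Proof of Fact~\ref{fact:delta}}

If $h$ is non-decreasing, then $\Fb$ is log-concave on $\mathbb R$, which gives (a). Expanding the definition gives $\Delta=\Fb(x)(p'-p)+pp'$, and $p'\le p\le w$, which gives (b). On a heavy interval, $\log\Fb(x)-\alpha x^2/2$ is convex. Hence $\Fb(x-w)\Fb(x+w)\ge e^{\alpha w^2}\Fb(x)^2$, which gives (c). \qed

\subsection{Proof of Lemma~\ref{lem:coins}}

Let $v=1/(k+1)\in[\rho/6,\rho/5]$. Let $M=\lceil C'(m+\log(1/(\rho\delta)))\rceil$ for a large constant $C'$.

\paragraph{Buckets.}
Draw $(k+1)M-1$ samples. Let $x_j$ be the $(jM)$th largest for $1\le j\le k$, and let $x_{k+1}=0$. Bucket $j\ge1$ is $(x_{j+1},x_j]$, and bucket $0$ is $(x_1,\infty)$. The mass of each bucket is distributed as the $M$th smallest of $(k+1)M-1$ uniform variables. By the Chernoff bound, all the masses lie in $[v/2,2v]$ except with probability $O(k)e^{-\Omega(M)}$.

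Fix such an outcome. Then $\Fb(x_j)\ge jv/2$. A heavy interval has mass greater than $4v$, so it meets at least three buckets and contains some bucket $j\ge1$.

\paragraph{Independent bits.}
Cut each bucket $j\ge1$ at its midpoint into two cells. For a cell $(x,x']$, put $q=1-\Fb(x')/\Fb(x)$. Draw $n'=M/v$ new samples. For each cell, go through the samples that exceed its left endpoint, in the order drawn. Record $1$ if the sample lies in the cell and $0$ otherwise.

These records can be realized as initial segments of mutually independent, infinite, i.i.d.\ Bernoulli$(q)$ sequences, one for each cell. Indeed, given such sequences, generate the cell of each sample by visiting the cells from left to right, reading the next unused bit of each, and stopping at the first $1$. This yields i.i.d.\ cells with the correct law, and the records are exactly the bits that were read.

\paragraph{Coins.}
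Fix bucket $j$. Let $w$ be its half-length and $p,p'$ the masses of its left and right cells. Let $S_-,S,S_+$ be the values of $\Fb$ at its left endpoint, midpoint and right endpoint. As in von Neumann's trick, compare the two cells' sequences position by position and discard agreements. Read $(0,1)$ as $+1$ and $(1,0)$ as $-1$. These two patterns have probabilities $p'S/(S_-S)$ and $pS_+/(S_-S)$. We obtain independent tosses with mean
\[
\vartheta_j=\frac{p'S-pS_+}{p'S+pS_+}=\frac{\Delta}{p'S+pS_+},
\]
where $\Delta$ is evaluated at the midpoint with step $w$. For a light-tailed distribution, Fact~\ref{fact:delta} gives
\[
0\le\vartheta_j\le\frac{pp'}{(p+p')S_+}\le\frac{p+p'}{4S_+}\le\frac1j .
\]
Since $f\le1$, we have $w\ge v/4$. So if the bucket lies in a heavy interval,
\[
\vartheta_j\le-\frac{\alpha w^2S}{p+p'}\le-\frac{j\alpha v^2}{64}\le-j\xi .
\]

\paragraph{Number of tosses.}
The shorter of the two records has length $\mathrm{Bin}(n',S)$, with mean at least $M/2$. Its length is therefore at least $n'S/2$ except with probability $e^{-\Omega(M)}$. Since $S_+/S_-\ge1/5$, each position is a disagreement with probability at least $v/(10S)$. The first $\lceil n'S/2\rceil$ positions of the infinite sequences thus contain at least $M/20$ disagreements in expectation, and at least $M/40\ge m$ except with probability $e^{-\Omega(M)}$.

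Run the coin tester, answering arbitrarily if some coin has fewer than $m$ tosses. All the exceptional events together have probability $O(k)e^{-\Omega(M)}\le\delta/8$. We have used $O(M/\rho)$ samples. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

(a) Let $s=\lceil\log_9(1/\eta)\rceil$ and $r=\lceil\log_2(1/z)\rceil$. Following Newman, put
\[
P(y)=\prod_{i=0}^r(1-2^iy)^{2s},\qquad Q(y)=P(y)+9^sP(-y).
\]
One of $P(y)$ and $P(-y)$ is at least $1$, so $Q\ge1$. For $y\ge0$ we have $P(y)\le P(-y)$ factor by factor, so $\Phi(y)\le9^{-s}\le\eta$.

For $y\in[-1,-z]$ the factorwise inequality is reversed. Also some $i\le r$ has $2^i|y|\in[1/2,1]$, and for it $|1+2^iy|\le|1-2^iy|/3$. Hence $9^sP(-y)\le P(y)$ and $\Phi(y)\ge1/2$. The degrees are at most $2s(r+1)$, and the weights are at most $(1+9^s)\prod_i(1+2^i)^{2s}=e^{O(sr^2)}$.

(b) Let $d=\lceil z^{-1/2}\log_2(1/\eta)\rceil$ and $U(y)=\eta\,T_d(1-2y)^2$. Then $U\le\eta$ on $[0,1]$. For $y\le-z$,
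\[
T_d(1-2y)\ge T_d(1+2z)\ge\tfrac12(\sqrt{1+z}+\sqrt z)^{2d}\ge\tfrac12\,4^{d\sqrt z}\ge\tfrac12\eta^{-2},
\]
so $U(y)\ge1/2$. The three-term recurrence gives $\|T_d(1-2y)\|\le7^d$. \qed

\subsection{Proof of Lemma~\ref{lem:clear}}

We have $A\ge1$ on light inputs and $A\le-1$ on heavy inputs. Choose a monomial of $A$ with probability proportional to the absolute value of its coefficient. Replace each of its factors by a fresh copy of the corresponding variable, and multiply by the sign of the coefficient. The result $Y\in[-1,1]$ has mean $A(y)/\|A\|$. Answer ``light'' with probability $(1+Y)/2$.

The bounds on degree and weight follow from $A=3\prod_iQ_i-16\sum_iP_i\prod_{l\ne i}Q_l$, since weight is submultiplicative and $\|Q_i\|\ge Q_i(y)\ge1$. \qed

\section{Proof of the Main Theorems}\label{app:main}

Every sum $Z$ below has nonnegative terms. To show that $Z\ge1/4$ on a heavy input, it is therefore enough to find one term that is at least $1/4$.

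\subsection*{\textsc{Part 1/4: The upper bound in Theorem~\ref{thm:main}.}}

We claim that there are constants $K_0,C_1$ such that, for $K\ge K_0$, Algorithm~\ref{alg} has advantage $e^{-C_1K}$ and tosses each coin $O(Kb)$ times. Take $K_0$ large enough that $1\le\lambda^3\le K$.

Write $b=2r+1$. The mean of the majority of $b$ tosses is an odd function of the coin's mean $\vartheta$, with derivative $b\binom{2r}{r}4^{-r}(1-\vartheta^2)^r$. For $|\vartheta|\le b^{-1/2}$ this derivative is at least $b\cdot(2b)^{-1/2}\cdot\frac12\ge\sqrt b/3$. Thus light inputs have $y_j\in[0,1]$ for all $j$. Since $\sqrt b\,\xi\ge\lambda^5/K^3$, a witness has
\[
y_j\le-\tfrac13\min\{1,\ j\lambda^5/K^3\}.
\]
This is always at most $-1/(3K^3)$, and it is at most $-\lambda^2/(3K^2)$ when $j>t$. So $Z\le1/8$ on light inputs, and $Z\ge1/2$ if there is a witness $j\le K^4$.

By Lemma~\ref{lem:approx}, $P$ and $Q$ have degree $O(\lambda^2)$ and weight $e^{O(\lambda^3)}$, while $U$ has degree $O(K)$ and weight $e^{O(K)}$. Each variable occurs in only one term of $Z$. Hence $A$ has degree $O(K)$ in each variable, and $\log\|A\|=O(t\lambda^3+K)=O(K)$. On these inputs, Step~5 therefore has advantage $e^{-O(K)}$ with $O(Kb)$ tosses per coin.

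For $j>K^4$, Hoeffding's inequality bounds the probability that the average in Step~2 deviates by $j\xi/2$ in a given direction by
\[
\exp(-Kbj^2\xi^2/8)\le\exp(-j^2/(8K^5))\le\exp(-j/(8K)).
\]
The sum over $j>K^4$ is at most $8Ke^{-K^3/8}$. This bounds both the probability that Step~2 rejects a light input and the probability that it misses a witness $j>K^4$. For large $K$ it is less than half the advantage of Step~5. This proves the claim.

Now let $K=\lfloor(L-1)/C_1\rfloor$. If $K\ge K_0$, then $K=\Theta(L)$ and the advantage is at least $e\delta$. Otherwise $L=O(1)$, and we apply the rule of Step~2 to every coin with $\lceil32/\xi^2\rceil$ tosses, answering ``light'' if it never fires. The error is then at most $\sum_{j\ge1}e^{-4j^2}<0.05$, so the advantage is at least $0.45\ge9\delta/8$. In both cases Lemma~\ref{lem:coins} gives
\[
n(\delta)=O\Big(\frac1\rho\Big(\frac{\log^{10}(2+L)}{\eps^2L^5}+L+\log\frac1\rho\Big)\Big).
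\]
For $L\le D$ we have $\eps^{-2}L^{-5}\ge\eps^{-3/4}\ge\max\{L,1/\rho\}$, so the first term dominates.

\subsection*{\textsc{Part 2/4: Theorem~\ref{thm:jump}.}}

Let $t=\min\{k,\lceil\eps^{-1/4}\rceil\}=O(D)$. Take $\Phi$ with margin $\xi$ and $U$ with margin $1/(2304t^2)$, both with error $1/(8k)$. Put
\[
Z=\sum_{j\le t}\Phi(\vartheta_j)+\sum_{t<j\le k}U(j\vartheta_j).
\]
On light inputs $j\vartheta_j\in[0,1]$, so $Z\le1/8$. A witness $j\le t$ has $\Phi(\vartheta_j)\ge1/2$. If there is a witness $j>t$, then $t\ge\eps^{-1/4}$, so $j\vartheta_j\le-t^2\xi\le-1/(2304t^2)$ and $U(j\vartheta_j)\ge1/2$.

Here $P$ and $Q$ have degree $O(\Lambda^2)$ and weight $e^{O(\Lambda^3)}$. The polynomial $U(j\vartheta_j)$ has degree $O(D\Lambda)$ and weight at most $(7k)^{\deg U}=e^{O(D\Lambda^2)}$. Lemma~\ref{lem:clear} thus gives advantage $e^{-O(D\Lambda^3)}$ with $O(D\Lambda^2)$ tosses per coin. The theorem follows from Lemma~\ref{lem:coins}, because $n(\delta)$ is non-decreasing in $\delta$.

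\subsection*{\textsc{Part 3/4: The upper bound in Theorem~\ref{thm:zero}.}}

We apply Lemma~\ref{lem:clear} with the values of $\Fb$ at finitely many fixed points as variables. Each $\Fb(x)$ is the mean of the indicator that a sample exceeds $x$. So it suffices to construct $Z$ with $\deg A=O(D\Lambda^5)$.

\paragraph{A fixed family of grids.}
Let $\mathcal W$ be the set of integer powers of two in $[\rho/12,\alpha^{-1/2}]$, so that $|\mathcal W|=O(\Lambda)$. Let $I=\lceil13/\rho\rceil$.

Given a heavy-tailed distribution, let $[x_1,x_2]$ be the initial part of its heavy interval with mass $\rho/2$. Then $\Fb(x_2)\ge\rho/2$, and the length $\ell=x_2-x_1$ is at least $\rho/2$. On this interval $h(x)\ge\alpha(x_2-x)$. Integrating gives $\alpha\ell^2/2\le\log(\Fb(x_1)/\Fb(x_2))\le\log2$. So some $w\in\mathcal W$ satisfies $\ell/6<w\le\ell/3$. By monotonicity,
\begin{equation}\label{eq:dens}
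f\ge\frac{\rho}{2\ell}\ge\frac{\rho}{12w}\quad\text{on }[0,x_1].
\end{equation}
In particular $x_1\le12w/\rho$, so the index $i=\lceil x_1/w\rceil+1$ lies in $[1,I]$. It satisfies $[(i-1)w,(i+1)w]\subseteq[x_1,x_2]$ and $x_1>(i-2)w$. We call $(w,i)$ the \emph{witness}. By Fact~\ref{fact:delta},
\begin{equation}\label{eq:wit}
\Delta(iw,w)\le-\alpha w^2\Fb(iw)^2\le-\eps^2/576 .
\end{equation}

Take $\Phi$ with margin $\eps^2/576$ and error $\eta=1/(24|\mathcal W|I)$. For $w\in\mathcal W$ and $1\le j\le I$, put $\Phi_{w,j}=\Phi(\Delta(jw,w))$. Its numerator and denominator have degree $O(\Lambda^2)$, and its denominator takes values in $[1,e^{O(\Lambda^3)}]$. It is at most $\eta$ on light-tailed distributions, and at least $1/2$ at a witness.

If $D=1/\rho$, then $Z=\sum_{w,j}\Phi_{w,j}$ gives $\deg A=O(D\Lambda^3)$ and we are done. So assume $D=\eps^{-1/4}<1/\rho$. Put $t=\lceil D\rceil\ge2$ and $R=\lceil I/t\rceil$. Then $t\rho\le2$, and $R=O(t)$ because $1/\rho\le\eps^{-1/2}\le t^2$.

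\paragraph{The statistic.}
For each $w\in\mathcal W$, write $s_r=\Fb(rtw)$ for $-1\le r\le R$, so that $s_{-1}=s_0=1$. We put three kinds of terms into $Z$ for this $w$.
\begin{enumerate}
\item The terms $U(\Delta(jw,w)/w^2)$ for $1\le j\le I$. Here $U$ has error $\eta$ and margin $c_*^2/t^2$, with $c_*=1/1536$. They have degree $O(t\Lambda)$ and denominator $1$.

\item The terms $\Phi(v_r)$ for $0\le r<R$, where
\[
v_r=\frac{s_r^2-s_{r-1}s_{r+1}}{E_r},\qquad E_r=s_r^2+s_{r-1}s_{r+1}+16^{-R}.
\]
Multiply the numerator and denominator of $\Phi(v_r)$ by $(16^RE_r)^{\deg P}\ge1$. This gives a ratio of polynomials of degree $O(\Lambda^2)$ whose denominator is at least $1$.

\item One term $\Gamma_w$, defined as follows. Let $a=\lceil\log_2(8/\rho)\rceil$. For $0\le r\le R$ write
\[
\frac{P_r}{Q_r}=\sum_{\substack{1\le j\le I\\ |j-rt|\le(a+1)t}}\Phi_{w,j},
\]
where $Q_r$ is the product of the denominators. The sum has $O(t\Lambda)$ terms. So $P_r$ and $Q_r$ have degree $O(t\Lambda^3)$, and $1\le Q_r\le M$ for a fixed $M=e^{O(t\Lambda^4)}$. Let $d=\lceil\log_2((R+1)M)\rceil$ and $\omega_r=2^rs_r$, and put
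\[
\Gamma_w=\frac{\sum_{r=0}^R\omega_r^dP_r}{\sum_{r=0}^R\omega_r^dQ_r}.
\]
This is the average of the ratios $P_r/Q_r$ with weights $\omega_r^dQ_r$. Its numerator and denominator have degree $O(t\Lambda^4)$. The denominator is at least $1$ because $\omega_0=1$.
\end{enumerate}
Summing the degrees over $w$ gives $\deg A=O(t\Lambda^5)$. On a light-tailed distribution, Fact~\ref{fact:delta} gives $Z\le|\mathcal W|(I+R+I)\eta\le1/8$.

\paragraph{Heavy-tailed distributions.}
Let $(w,i)$ be the witness. If $\Fb(iw)\ge c_*t\rho$, then~\eqref{eq:wit} gives $\Delta(iw,w)/w^2\le-c_*^2\eps t^2\le-c_*^2/t^2$. A term of the first kind is then at least $1/2$.

Suppose instead that $\Fb(iw)<c_*t\rho$, and let $r_0=\lceil i/t\rceil\in[1,R]$. Then
\[
s_{r_0}<c_*t\rho,\qquad s_{r_0-1}\ge\rho/2,\qquad s_{r_0-2}\ge t\rho/24 .
\]
The first two bounds follow from $(r_0-1)t<i\le r_0t$. The third is clear if $r_0=1$. Otherwise it follows from~\eqref{eq:dens}, since $[(r_0-2)tw,x_1]$ has length at least $(t-1)w\ge tw/2$.

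Write $\pi_r=s_r/s_{r-1}$. We have $\pi_{r_0-1}\pi_{r_0}<24c_*=1/64$, so $\pi_{r_1}<1/8$ for some $r_1\in\{r_0-1,r_0\}$. There are two cases.

\emph{Case 1: $s_r>4^{-(r-r_0)}$ for some $r\in(r_0,R]$.} Then $s_q\ge4^{-R}$ for all $q\le r$, and $\pi_{r_2}>1/4$ for some $r_2\in(r_0,r]$. The ratio $\pi$ more than doubles between $r_1$ and $r_2$. So some $q\in[r_1,r_2)$ has
\[
X:=\frac{\pi_{q+1}}{\pi_q}=\frac{s_{q-1}s_{q+1}}{s_q^2}\ge2^{1/R}\ge1+\frac1{2R}.
\]
Using $16^{-R}\le s_q^2$ and $R\le14/\rho$, we get
\[
-1\le v_q\le\frac{1-X}{2+X}\le-\frac1{6R+1}\le-\frac{\eps^2}{576}.
\]
Thus a term of the second kind is at least $1/2$.

\emph{Case 2: $s_r\le4^{-(r-r_0)}$ for all $r\in(r_0,R]$.} Then $\omega_r\le2^{r_0-|r-r_0|}$ for all $0\le r\le R$, while $\omega_{r_0-1}\ge2^{r_0}\rho/4$. Hence $\omega_r\le\omega_{r_0-1}/2$ whenever $|r-r_0|>a$. The total weight of these indices in $\Gamma_w$ is at most
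\[
(R+1)M2^{-d}\omega_{r_0-1}^d\le\omega_{r_0-1}^dQ_{r_0-1}.
\]
So the indices with $|r-r_0|\le a$ carry at least half of the weight. For each of them $|i-rt|\le(a+1)t$, so $P_r/Q_r\ge\Phi_{w,i}\ge1/2$. Therefore $\Gamma_w\ge1/4$.

In all cases $Z\ge1/4$, and Lemma~\ref{lem:clear} gives $n_0=O(D\Lambda^5)$.

\subsection*{\textsc{Part 4/4: The lower bounds and Corollary~\ref{cor:sources}.}}

Take $c\le c_1/10$ sufficiently small. The advantage of a tester is at most half the total variation distance between the laws induced by any pair of priors. Theorem~\ref{thm:hard}(a) therefore gives $n_0\ge\lfloor c_1D\rfloor$. For Theorem~\ref{thm:main}, take $t=\lceil3L\rceil\le5L\le c_1D$. Then $(2/3)^t<\delta$, so Theorem~\ref{thm:hard}(b) gives $n(\delta)>c_2N/(5L)^5$.

For the corollary, draw the $\nu$ sources independently from one prior or the other. With the priors of part (a), the two laws of the entire data set coincide for every $\nu$. With those of part (b) and $t=\lceil3\log(3\nu)\rceil\le10\log\nu$, they are within distance $2\nu(2/3)^t\le2/3$. Success probability $0.9$ requires distance at least $0.8$. This proves the lower bounds.

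Conversely, run a tester with advantage $\delta$ on each source and take the majority. By Hoeffding's inequality the error is at most $e^{-2\delta^2\nu}$. For $\nu\ge25$, apply Theorem~\ref{thm:main} with $\delta=2/\sqrt\nu$. For smaller $\nu$, use one source and $\delta=0.4$. The last assertion follows in the same way from Theorem~\ref{thm:zero}. \qed

\section{Proof of the Hardness Result}\label{app:hard}

\subsection{Construction of the Hard Family}

\begin{lemma}\label{lem:family}
There is a constant $C_0\ge1$ with the following property. Let $1\le t\le1/(12\rho)$ be an integer, and put $\gamma=C_0\eps t^2$. There are smooth non-increasing densities
\[
f_\theta=f_0\cdot\Big(1+\sum_{j=1}^t\theta_j\varphi_j\Big)\le1,\qquad\theta\in[-1,1]^t,
\]
such that:
\begin{enumerate}
\item[(i)] $f_\theta$ is light-tailed if $\theta_j\ge0$ for all $j$;
\item[(ii)] $f_\theta$ is $(\alpha,\rho)$-heavy-tailed if $\theta_j\le-\gamma$ for some $j$;
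\item[(iii)] the $\varphi_j$ have disjoint supports, $\int\varphi_jf_0=0$, and $\int\varphi_j^2f_0\le\rho/t^2$;
\item[(iv)] for $\zeta\le\rho$, $f_\theta$ is well-behaved with $B_1=O(\zeta^{-2})$ and $B_2=O(\zeta^{-3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix smooth functions $\psi,\chi\ge0$, compactly supported in $(0,1)$, with
\[
\psi''=-1\text{ and }\chi=0\text{ on }[1/3,2/3],\qquad\chi\ge\psi''\text{ everywhere}.
\]
For example, let $\psi$ be $1-s^2/2$ times a cutoff equal to $1$ on $[1/4,3/4]$. Let $\chi$ be a large multiple of a cutoff that vanishes on $[1/3,2/3]$ and equals $1$ on $\operatorname{supp}\psi\setminus(1/4,3/4)$. Also fix a smooth convex function $V$ that is constant on $(-\infty,-1]$ and equals $y$ for $y\ge0$. Let $\kappa>0$ be a small constant.

\paragraph{The tail at unit scale.}
Define $H$ on $[0,\infty)$ by $H(0)=0$, $H'(0)=1$ and $H''(y)=\kappa\sum_j\chi(ty-j+1)$. Put $\Psi_j(y)=\kappa t^{-2}\psi(ty-j+1)$ and
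\[
G_\theta(y)=\begin{cases}\int_y^\infty e^{-V(z)}\,dz,&y\le0,\\[2pt] e^{-H(y)}\big(1+\sum_j\theta_j\Psi_j(y)\big),&y\ge0.\end{cases}
\]
Both formulas equal $e^{-y}$ for small $y\ge0$, so $G_\theta$ is smooth. Let $g_\theta=-G_\theta'$ and $H_\theta=-\log G_\theta$. On the $j$th \emph{block} $[(j-1)/t,j/t]$, with $s=ty-j+1$,
\begin{equation}\label{eq:H}
H_\theta''=\kappa\chi(s)-\frac{\kappa\theta_j\psi''(s)}{1+\theta_j\Psi_j}+\Big(\frac{\theta_j\Psi_j'}{1+\theta_j\Psi_j}\Big)^2 .
\end{equation}
Also $H_\theta''=0$ for $y\ge1$. Thus $H_\theta''=O(\kappa)$ and $H_\theta'=1+O(\kappa)$ on $[0,\infty)$, uniformly in $t$ and $\theta$. For small $\kappa$ it follows that $g_\theta>0$ and $g_\theta'=(H_\theta''-H_\theta'^2)G_\theta<0$ there, and that $1/4\le g_\theta\le1$ on $[0,1]$.

For $y\le0$, the function $g_\theta=e^{-V}\in[1,e]$ is non-increasing. By convexity of $V$, so is $1/H_\theta'(y)=\int_0^\infty e^{V(y)-V(y+z)}\,dz$. Hence $H_\theta''\ge0$ for $y\le0$.

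\paragraph{Rescaling.}
Let $u=12t\rho\le1$. Choose $y_0\le0$ with $G_\theta(y_0)=1/u$; it does not depend on $\theta$. For $x\ge0$ define
\[
\Fb_\theta(x)=u\,G_\theta(y),\qquad y=y_0+\frac{x}{eu}.
\]
The density $f_\theta(x)=g_\theta(y)/e$ is non-increasing and at most $1$. The hazard rate satisfies $h'(x)=H_\theta''(y)/(eu)^2$.

\paragraph{The four properties.}
(i) If $\theta_j\ge0$, then $\theta_j/(1+\theta_j\Psi_j)\in[0,1]$. Since $\chi\ge\max\{\psi'',0\}$, the right side of~\eqref{eq:H} is nonnegative.

(ii) If $\theta_j\le-\gamma$, then on the middle third of block $j$ we have $H_\theta''\le-\kappa|\theta_j|+O(\kappa^2\theta_j^2)\le-\kappa\gamma/2$. There $h'\le-\kappa C_0\alpha/(288e^2)$, which is less than $-\alpha$ for large $C_0$. This interval has mass at least $u\cdot\frac14\cdot\frac1{3t}=\rho$.

(iii) Differentiating $G_\theta$ gives the stated form of $f_\theta$, with $\varphi_j=\Psi_j-\Psi_j'/H'$ as a function of $y$. It is supported inside block $j$, which has mass at most $u/t=12\rho$. For small $\kappa$ we have $|\varphi_j|\le1/(4t)$, so $\int\varphi_j^2f_0\le\rho/t^2$. Its mean is zero because every $f_\theta$ integrates to $1$.

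(iv) We have $|g_\theta'|=O(g_\theta)$ everywhere. Also $|g_\theta''|=O(g_\theta)$ outside $[0,1]$, and $|g_\theta''|=O(t)$ on $[0,1]$. Wherever $\Fb_\theta\ge\zeta$, we have $g_\theta=\Omega(\zeta/u)$. Hence
\[
|(F^{-1})''|=\frac{|f'|}{f^3}=O\Big(\frac1{ug_\theta^2}\Big)=O(\zeta^{-2}).
\]
Similarly, $(F^{-1})'''=3f'^2/f^5-f''/f^4$ is $O(1/(u^2g_\theta^3))=O(\zeta^{-3})$ for $y\notin[0,1]$. For $y\in[0,1]$ it is $O(t/u^2)=O(\rho^{-2})$.
\end{proof}

Set $c_1=\min\{1/12,(4C_0)^{-1/4}\}$. For $t\le c_1D$ the lemma applies, and $4\gamma t^2\le1$.

\subsection{Proof of Theorem~\ref{thm:hard}(a)}

For $i=0,1,\dots,2t$, use the Minsky--Papert substitution
\[
\theta_j(i)=\gamma\big((i-2j+1)^2-1\big)\in[-\gamma,1],\qquad1\le j\le t.
\]
For even $i$ all coordinates are nonnegative, so $f_{\theta(i)}$ is light-tailed. For odd $i$ the coordinate $j=(i+1)/2$ equals $-\gamma$, so $f_{\theta(i)}$ is heavy-tailed.

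For fixed $x_1,\dots,x_n$, the likelihood $\prod_lf_{\theta(i)}(x_l)$ is a polynomial in $i$ of degree at most $2n<2t$. Its difference of order $2t$ vanishes:
\[
\sum_{i\text{ even}}\binom{2t}{i}\prod_{l=1}^nf_{\theta(i)}(x_l)=\sum_{i\text{ odd}}\binom{2t}{i}\prod_{l=1}^nf_{\theta(i)}(x_l).
\]
Dividing by $2^{2t-1}$ gives the required pair of priors. \qed

\subsection{Proof of Theorem~\ref{thm:hard}(b)}

\paragraph{Matching moments.}
Let $R=\gamma t^2\le1/4$, and put $z_i=R(1-\cos(i\pi/t))/2$ for $0\le i\le t$. Lagrange interpolation gives coefficients $\ell_i$, of sign $(-1)^i$, such that $p(-\gamma)=\sum_i\ell_ip(z_i)$ for every polynomial $p$ of degree at most $t$. Taking $p=1$ and $p(z)=T_t(1-2z/R)$ gives
\[
\sum_i\ell_i=1,\qquad\sum_i|\ell_i|=T_t(1+2/t^2)\le\cosh2<4 .
\]
So $\sigma=\sum_{i\text{ even}}\ell_i$ is at most $5/2$.

Let $\mu_0$ put mass $\ell_i/\sigma$ on $z_i$ for even $i$. Let $\mu_1$ put mass $|\ell_i|/\sigma$ on $z_i$ for odd $i$, and mass $1/\sigma\ge2/5$ on $-\gamma$. These are probability measures on $[-R,R]$ with the same first $t$ moments, and $\mu_0$ is supported on $[0,R]$.

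\paragraph{Changing one coordinate.}
Fix an event in the space of $n$ samples, and fix all coordinates of $\theta$ except the $j$th. Let $p(z)$ be the probability of the event when $\theta_j=z$, and let $f_*$ be the density when $z=0$. Since the supports are disjoint, $f_\theta=f_*(1+z\varphi_j)$, and $f_*=f_0$ on the support of $\varphi_j$. So $p$ is a polynomial. For complex $z$, Cauchy--Schwarz and Lemma~\ref{lem:family}(iii) give
\[
|p(z)|^2\le\Big(\int|1+z\varphi_j|^2f_*\Big)^n\le\exp\big(n\rho|z|^2/t^2\big).
\]
Take $c_2=1/(12C_0^2)$ and $n\le c_2N/t^5$. Since $R=C_0\eps t^4$, on the circle $|z|=4R$ we get
\[
|p(z)|\le\exp(8C_0^2nt^6/N)\le2^t .
\]
By Cauchy's estimates, on $[-R,R]$ the polynomial $p$ differs from its Taylor polynomial of degree $t$ by at most $2^t\sum_{l>t}4^{-l}=2^{-t}/3$. Because the moments match,
\[
\Big|\int p\,d\mu_0-\int p\,d\mu_1\Big|\le\tfrac23\,2^{-t}.
\]

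\paragraph{Proof of indistinguishability.}
Replace $\mu_0$ by $\mu_1$ one coordinate at a time. The laws on $n$ samples induced by $\mu_0^{\otimes t}$ and $\mu_1^{\otimes t}$ are then within total variation distance $\frac23t2^{-t}$. The first prior is supported on light-tailed distributions. Condition the second on the event that some coordinate equals $-\gamma$. It is then supported on heavy-tailed distributions, and it has moved by at most $(3/5)^t$ in total variation. The resulting distance is at most
\[
\tfrac23\,t\,2^{-t}+(3/5)^t\le2(2/3)^t.
\]
The assertions about smoothness follow from Lemma~\ref{lem:family}(iv) after undoing the normalization $\beta=1$. \qed

\end{document}
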